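\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dng}[1]{{\sim}{#1}}
\newcommand{\dg}[1]{\mathrm{dg}({#1})}
\newcommand{\atom}[1]{\mathrm{atom}({#1})}
\newcommand{\head}[1]{\mathrm{h}({#1})}
\newcommand{\bodyf}[1]{\mathrm{bf}({#1})}
\newcommand{\pbody}[1]{\mathrm{b}^+({#1})}
\newcommand{\nbody}[1]{\mathrm{b}^-({#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Stable Models of Finite Normal Logic Programs without Negative Cycles via Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In Answer Set Programming (ASP), the solutions of a problem are described as the stable models of a logic program.
A basic theorem on the static analysis of ASP says that a finite ground normal program has a stable model whenever its dependence graph has no negative cycle.
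Trinh and Benhamou deduce it from a fixed point theorem for Boolean networks, and earlier proofs decompose the program into signed components.
This paper gives a short proof directly from the definition of a stable model.
We take any atom, replace it by false in its own defining formula, and substitute the result into the other formulas.
No negative cycle is created, and two inequalities show that a stable model of the smaller system extends to one of the original system.
The proof uses no graph decomposition, no fixed point theorem, and no other cited result.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Answer Set Programming (ASP) rests on the stable model semantics~\cite{GL88}.
A program need not have a stable model, as the single rule \(a \gets \dng{a}\) shows.
Static analysis looks for conditions on the text of a program that exclude this failure.
The best known one is that no atom depends on itself through an odd number of negations, that is, the Dependence Graph (DG) has no negative cycle.
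Throughout this paper, a Logic Program (LP) is finite, ground, and normal.

The sufficiency of this condition for such programs goes back to Fages~\cite{Fages94}, Dung~\cite{Dung92}, and Papadimitriou and Yannakakis~\cite{PY97}; see also~\cite{LZ04}.
The simplest earlier proof known to us is the finite case of that of Lifschitz and Turner~\cite{LT94}.
It splits the program into components, shows that each component admits a signing, applies an existence theorem for signed programs, and reassembles the models.

Boolean Networks (BNs) offer another route.
Building on an encoding of Inoue~\cite{Inoue11}, Trinh and Benhamou~\cite{TB24} transferred several results from BNs to LPs, with the existence theorem as the central one (Theorem~12 of~\cite{TB24}).
They first replace the program by its least fixpoint in the sense of~\cite{DK89}.
They then control the signs in the new DG by a lemma of~\cite{Fages94} and apply Aracena's fixed point theorem~\cite{Aracena08}.
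Later work with Soliman and Fages obtains the theorem through regular models and trap spaces~\cite{TBSF25a,TBSF25b}.

In this work, we prove the same theorem by a single induction in which an arbitrary atom is eliminated.
Elimination itself is an old idea.
Our step is the least fixed point step of Gauss elimination for Boolean equation systems~\cite{Mader97}, applied here to formulas with negation.
It is also close to the reduction of BNs~\cite{NRTC11,VC11}, which Schwieger and Tonello~\cite{ST23} extended to reprove a bound on the number of attractors, and to forgetting in ASP~\cite{EW08,BGKL19}.
Our contribution is the observation that this step, carried out with ordinary De Morgan negation, lifts \emph{stable} models, and that this is all the existence theorem needs.
We are not aware of an earlier proof along these lines.

Section~\ref{sec:Preliminaries} fixes the notation.
Section~\ref{sec:Main-Results} contains the proof, followed by direct proofs of the companion results of~\cite{TB24} on positive cycles.
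Section~\ref{sec:Discussion} compares the argument with earlier ones, and Section~\ref{sec:Conclusion} concludes.

\section{Preliminaries}
\label{sec:Preliminaries}

An LP \(P\) consists of finitely many ground rules
\[
r \colon \quad p \gets p_1 \land \dots \land p_m \land \dng{p_{m+1}} \land \dots \land \dng{p_k} \qquad (0 \leq m \leq k).
\]
Following~\cite{TB24}, we write \(\head{r} = p\), \(\pbody{r} = \{p_1, \dots, p_m\}\), \(\nbody{r} = \{p_{m+1}, \dots, p_k\}\), and \(\bodyf{r} = p_1 \land \dots \land p_m \land \neg p_{m+1} \land \dots \land \neg p_k\).
When \(k = 0\), the rule is a \emph{fact} and \(\bodyf{r} = 1\).
The atoms occurring in \(P\) form the set \(\atom{P}\).
A set \(I \subseteq \atom{P}\) is a \emph{model} if it contains the head of every rule whose body it satisfies.
The \emph{reduct} \(P^I\) is obtained by discarding the rules with \(\nbody{r} \cap I \neq \emptyset\) and erasing the negative literals of the others.
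The set \(I\) is a \emph{stable model} of \(P\) if it is the least model of \(P^I\).
The models of \(P^I\) are closed under intersection, so ``least'' may be replaced by ``minimal''.

The graph \(\dg{P}\) has vertex set \(\atom{P}\).
Each rule \(r\) contributes a positive arc \(u \to \head{r}\) for every \(u \in \pbody{r}\) and a negative arc \(u \to \head{r}\) for every \(u \in \nbody{r}\).
Loops and parallel arcs of opposite signs are allowed.
A walk or cycle is \emph{negative} if it traverses negative arcs an odd number of times, and \emph{positive} otherwise.
A signed directed graph with a negative closed walk has a negative cycle: a closed walk that is not a cycle splits into two shorter closed walks, and if it is negative then so is one of them.

A \emph{formula} over a finite set \(V\) is built with \(\land\) and \(\lor\) from the constants \(0, 1\) and the \emph{literals} \(u, \neg u\) for \(u \in V\).
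Its De Morgan negation \(\overline{\varphi}\) is the formula obtained from \(\varphi\) by exchanging \(\land\) with \(\lor\), \(0\) with \(1\), and each \(u\) with \(\neg u\).
We present a BN on \(V\) as a family \(f = (f_v)_{v \in V}\) of formulas over \(V\).
Its graph \(\dg{f}\) has a positive (resp.\ negative) arc \(u \to v\) when the literal \(u\) (resp.\ \(\neg u\)) occurs in \(f_v\).
A \emph{state} is a vector \(x \in \{0,1\}^V\), identified with the set \(\{v : x_v = 1\}\).
States are compared coordinatewise.

\section{Main Results}
\label{sec:Main-Results}

We first indicate what is new.
Definitions~\ref{def:encoding} and~\ref{def:stable} only restate the stable model semantics in terms of formulas.
The statement of Theorem~\ref{thm:main} is known, and its proof is our contribution.
Lemma~\ref{lem:positive} and Proposition~\ref{prop:positive} use standard arguments and play no part in that proof.

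\subsection{Logic Programs and Boolean Networks}

\begin{definition}[\cite{Inoue11,TB24}]
\label{def:encoding}
The BN encoding of an LP \(P\) is the BN \(f\) on \(\atom{P}\) given by \(f_v = \bigvee_{r \in P,\, \head{r} = v} \bodyf{r}\), where an empty disjunction is \(0\).
\end{definition}

For states \(y\) and \(x\), let \(\varphi(y,x)\) be the value of the formula \(\varphi\) when
\[
\text{each literal } u \text{ has value } y_u, \qquad \text{each literal } \neg u \text{ has value } 1 - x_u.
\]
Thus \(\varphi(x,x)\) is the usual value of \(\varphi\) at \(x\), and \(\overline{\varphi}(x,x) = 1 - \varphi(x,x)\).
Since \(\land\) and \(\lor\) are monotone, lowering the values of some literals cannot raise the value of a formula.
We write \(f(y,x)\) for the state \((f_v(y,x))_{v \in V}\).

\begin{definition}[cf.~\cite{LTT99}]
\label{def:stable}
A state \(x\) is a stable model of a BN \(f\) if
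\begin{itemize}
\item[\textup{(S1)}] \(f(x,x) \leq x\), and
\item[\textup{(S2)}] \(y \leq x\) and \(f(y,x) \leq y\) imply \(y = x\).
\end{itemize}
\end{definition}

If \(f\) encodes \(P\), then \(f(y,x) \leq y\) says exactly that \(y\) is a model of \(P^x\).
Conditions (S1) and (S2) then say that \(x\) is a minimal model of \(P^x\).
Hence \(P\) and \(f\) have the same stable models.
By construction, \(\dg{P} = \dg{f}\).

\subsection{Cycles and Stable Models}

\begin{theorem}[Theorem 12 of~\cite{TB24}]
\label{thm:main}
Every finite ground normal logic program whose DG has no negative cycle has a stable model.
\end{theorem}

\begin{proof}
We show by induction on \(|V|\) that a BN \(f\) on \(V\) has a stable model if \(\dg{f}\) has no negative cycle.
For \(V = \emptyset\), the empty state is one.
Otherwise, take any \(a \in V\).
There is no negative loop at \(a\), so \(\neg a\) does not occur in \(f_a\).
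Replacing \(a\) by \(0\) in \(f_a\) therefore gives a formula \(g\) over \(V \setminus \{a\}\).
Define a BN \(f'\) on \(V \setminus \{a\}\) by
\[
f'_v = f_v \text{ with the literal } a \text{ replaced by } g \text{ and the literal } \neg a \text{ replaced by } \overline{g}.
\]

An arc \(u \to v\) of \(\dg{f'}\) that is not in \(\dg{f}\) comes from a walk \(u \to a \to v\) in \(\dg{f}\).
The two have the same sign, because the literals of \(g\) are negated exactly when the arc \(a \to v\) is negative.
A negative cycle of \(\dg{f'}\) would thus give a negative closed walk in \(\dg{f}\), which is impossible.
By induction, \(f'\) has a stable model \(x\).
Extend it to \(V\) by setting \(x_a = g(x,x)\).
We check that the extension is a stable model of \(f\).

(S1) At \((x,x)\), the formulas \(g\) and \(\overline{g}\) have the same values as the literals they replace.
So \(f_v(x,x) = f'_v(x,x) \leq x_v\) for \(v \neq a\).
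For \(v = a\), only the case \(x_a = 0\) needs checking, and then \(f_a(x,x) = g(x,x) = 0\).

(S2) Let \(y \leq x\) and \(f(y,x) \leq y\).
By monotonicity,
\begin{equation}
\label{eq:key}
g(y,x) \leq f_a(y,x) \leq y_a
\qquad \text{and} \qquad
\overline{g}(y,x) \leq \overline{g}(x,x) = 1 - x_a.
\end{equation}
So at \((y,x)\), the values of \(g\) and \(\overline{g}\) are at most those of the literals they replace.
Hence \(f'_v(y,x) \leq f_v(y,x) \leq y_v\) for \(v \neq a\).
By (S2) for \(f'\), the states \(y\) and \(x\) agree outside \(a\).
Then \(x_a = g(x,x) = g(y,x) \leq y_a\) by~\eqref{eq:key}, so \(y = x\).
\end{proof}

Example~\ref{ex:run} shows how the construction avoids atoms that only support one another.

\begin{example}
\label{ex:run}
Let \(P\) have the rules \(a \gets c \land \dng{b}\); \(b \gets \dng{a}\); \(c \gets a\).
Both cycles of \(\dg{P}\) are positive.
The encoding is \(f_a = c \land \neg b\), \(f_b = \neg a\), \(f_c = a\).
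Eliminating \(a\), \(b\), \(c\) in turn gives, after simplification,
\[
\begin{array}{c|c|l}
\text{atom} & g & \text{remaining formulas} \\ \hline
a & c \land \neg b & f'_b = \neg c \lor b, \quad f'_c = c \land \neg b \\
b & \neg c & f''_c = c \\
c & 0 & \text{none}
\end{array}
\]
Reading the middle column upwards, we get \(x_c = 0\), \(x_b = 1\), \(x_a = 0\), which is the stable model \(\{b\}\).
The equation \(f(x,x) = x\) has one other solution, \(\{a,c\}\), which is not stable.
\end{example}

For completeness, we turn to positive cycles.
The proofs below apply the backward walk argument of BN theory~\cite{ADG04,Aracena08} directly to rules.
The first one also orders the atoms of a stable model by derivation, as in~\cite{Fages94}.

\begin{lemma}
\label{lem:positive}
Let \(A\) and \(B\) be distinct stable models of an LP \(P\).
Then \(\dg{P}\) has a positive cycle that contains a negative arc and has all its vertices in \((A \setminus B) \cup (B \setminus A)\).
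\end{lemma}

\begin{proof}
Let \(v \in A \setminus B\).
Its \emph{rank} is the round in which it first appears when \(A\) is generated from \(\emptyset\) by the rules of \(P^A\).
Let \(r \in P\) be a rule that produces \(v\) in this round.
The body of \(r\) is true in \(A\).
It is false in \(B\), because \(B\) is a model of \(P\) and \(v \notin B\).
So \(v\) receives either a positive arc from an atom of \(A \setminus B\) of smaller rank, or a negative arc from an atom of \(B \setminus A\).
The same holds with \(A\) and \(B\) exchanged.

Follow such arcs backwards until a vertex repeats.
The negative arcs of the resulting cycle are exactly those that cross between \(A \setminus B\) and \(B \setminus A\), so their number is even.
It is not zero, because the rank cannot decrease all the way round a cycle.
\end{proof}

\begin{proposition}[Theorem 9, Proposition 10, and Theorem 13 of~\cite{TB24}]
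\label{prop:positive}
Let \(P\) be an LP.
\begin{enumerate}
\item If a set \(U\) of atoms meets every positive cycle of \(\dg{P}\), then \(P\) has at most \(2^{|U|}\) stable models. In particular, it has at most one if there is no positive cycle.
\item If no cycle of \(\dg{P}\) contains a negative arc, then \(P\) has exactly one stable model.
\item Suppose that \(P\) is nonempty and has no fact, and that each atom is the head of a rule. If \(\dg{P}\) has no positive cycle, then \(P\) has no stable model.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:positive}, distinct stable models differ on \(U\), which gives the first claim.
In the second, Theorem~\ref{thm:main} gives existence and Lemma~\ref{lem:positive} gives uniqueness.

For the third, assume that \(A\) is a stable model.
For each \(v \in A\), choose a rule with head \(v\) whose body is true in \(A\), and any literal of this nonempty body.
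For each \(v \notin A\), choose a rule with head \(v\) and a literal of its body that is false in \(A\).
Each choice gives an arc into \(v\), and this arc is negative exactly when it crosses between \(A\) and its complement.
Following these arcs backwards yields a positive cycle, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:Discussion}

\subsection{Comparison with earlier proofs}

For a finite program, the proof by decomposition has four ingredients:
\begin{enumerate}
\item the choice of a strongly connected component with no incoming arc;
\item a signing of this component, that is, a partition into two classes such that exactly the negative arcs cross;
\item the existence of a stable model for a signed program, by a monotone fixed point argument on least models of reducts;
\item the splitting theorem, which combines this model with one obtained inductively for the rest of the program.
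\end{enumerate}
The tie-breaking construction of~\cite{PY97} also uses components and their partitions, together with the removal of unfounded sets.
The proof in~\cite{TB24} is brief on the page, but it cites the existence theorem for fixed points of BNs and needs two further cited results to pass from fixed points to stable models.

The proof of Theorem~\ref{thm:main} uses none of these ingredients.
The eliminated atom is arbitrary, so no structure has to be found in the graph.
The only graph fact needed is that a negative closed walk contains a negative cycle.
Positive recursion needs no separate treatment either: the constant \(0\) in the definition of \(g\) gives the first inequality of~\eqref{eq:key}, on which minimality rests.

\subsection{Relation to forgetting}

Forgetting operators such as those of~\cite{EW08,BGKL19} aim to preserve stable models, and they introduce double negation for this purpose.
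Our step may lose stable models.
For the program \(a \gets \dng{b}\); \(b \gets \dng{a}\), eliminating \(a\) leaves \(f'_b = b\), so the model \(\{a\}\) is found and \(\{b\}\) is lost.
An existence proof only has to lift models from \(f'\) to \(f\).
This is why classical negation can be used, and why the second inequality of~\eqref{eq:key} need not be an equality.

\subsection{Scope of the method}

Theorem~\ref{thm:main} has exactly the hypotheses and conclusion of Theorem~12 of~\cite{TB24}.
Some of the longer arguments yield additional information that ours does not.
Fages' theorem covers infinite order-consistent programs~\cite{Fages94}.
The results of~\cite{TBSF25a,TBSF25b} show that, without negative cycles, every regular model of an LP is stable.
Tie-breaking runs in polynomial time~\cite{PY97}, whereas repeated substitution copies formulas and we claim no such bound for it.

\section{Conclusion and Future Work}
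\label{sec:Conclusion}

For finite ground normal programs without negative cycles, the existence of a stable model follows from one substitution step and the monotonicity of \(\land\) and \(\lor\).
The verification of (S1) and (S2) uses the hypothesis on cycles only through the absence of \(\neg a\) from \(f_a\).
The step is therefore also available in programs that have negative cycles elsewhere.
It would be interesting to know whether, combined with simplification of the formulas, it yields existence conditions involving both positive and negative cycles, a direction proposed in~\cite{TB24}.

\end{document}
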